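# Deterministic Matrices with a Restricted Isometry Property at Linear Sparsity for Signals of Bounded Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract**—Random matrices with $m$ rows and a fixed aspect ratio have the restricted isometry property (RIP) at a sparsity proportional to $m$. The best explicit matrices reach $m^{2/3-o(1)}$. We close this gap for signals of bounded dynamic range, with no assumption on the position of the support. For every $R\ge2$ and $\delta\in(0,1)$ there is an exponent $\beta$ such that, for every $D\ge 2$, an explicit union of $R$ orthonormal bases of $\mathbb C^m$ has isometry constant at most $\delta$ on all signals of sparsity at most $m/D^\beta$ and dynamic range at most $D$. This gives linear sparsity for bounded $D$, and sparsity $m^{1-\varepsilon}$ for $D=m^{\varepsilon/\beta}$. It also gives explicit matrices with vanishing flat restricted orthogonality constant at any prescribed sparsity $s=o(m)$, which is the largest possible range for unions of bases. The exponent $\beta$ is very large, and the restriction on the amplitudes cannot be removed for these matrices.

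**Index Terms**—deterministic compressive sampling, flat restricted orthogonality, dynamic range, expander graphs

## I. INTRODUCTION

In *Compressive Sampling* (CS) one observes $\mathbf y=\Phi\mathbf x$, where $\Phi\in\mathbb C^{m\times N}$ with $m<N$. The vector $\mathbf x$ is $s$-sparse, that is, it has at most $s$ nonzero entries. Recovery is stable if $\Phi$ nearly preserves the length of sparse vectors [1], [2].

**Definition 1:** The matrix $\Phi$ has the *restricted isometry property* (RIP) with constant $\delta$ on a set $\Lambda\subset\mathbb C^N$ if
$$\big|\,\|\Phi\mathbf x\|_2^2-\|\mathbf x\|_2^2\,\big|\le\delta\|\mathbf x\|_2^2\qquad\text{for all }\mathbf x\in\Lambda .$$
If $\Lambda$ consists of all $s$-sparse vectors, we speak of the RIP of order $s$.

For fixed $N/m$ and $\delta$, random matrices reach an order proportional to $m$, whereas coherence estimates stop at $\sqrt m$. Bourgain et al. [3] were the first to pass the exponent $1/2$ with an explicit matrix. Kümmerle and Mixon [4] recently reached $m^{2/3-o(1)}$. Both proofs begin with *flat* vectors, whose nonzero entries are all equal. As far as we know, no explicit construction went beyond $m^{2/3}$ even for the resulting property of flat restricted orthogonality (Definition 3).

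One may hope for more if the signals have additional structure. Kaplan, Pohl and Boche [5] considered two orthonormal bases related by the Legendre symbol. They used flat restricted orthogonality to treat supports that are small in one basis and larger than $\sqrt m$ in the other, the product of the two sizes being less than $m$. Iverson and Miller [6] improved on coherence by a constant factor for block-sparse signals. Expander graphs yield explicit matrices whose kernels contain no nearly sparse vector [7], and near-isometries in the $\ell_1$-norm [8]. Neither gives an $\ell_2$ isometry constant close to zero.

We keep the setting of [5], a union of orthonormal bases, but move the structural assumption from the support to the amplitudes.

**Definition 2:** The *dynamic range* of $\mathbf x\ne0$ is
$$\operatorname{dr}(\mathbf x)=\frac{\|\mathbf x\|_1\|\mathbf x\|_\infty}{\|\mathbf x\|_2^2}.$$

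This quantity is at most the ratio of the largest to the smallest nonzero modulus in $\mathbf x$, so our results also hold for that more usual notion. It equals $1$ for flat vectors, is bounded for vectors over a fixed finite alphabet, and is at most $\sqrt s$ for every $s$-sparse vector.

Our main result, Theorem 6, can be summarized as follows. Fix the number $R$ of bases and the constant $\delta$. For each $D\ge2$ we construct, in deterministic polynomial time, $m\times Rm$ matrices that have the RIP with constant $\delta$ on all vectors satisfying
$$|\operatorname{supp}(\mathbf x)|\le m/D^{\beta},\qquad \operatorname{dr}(\mathbf x)\le D .$$
Here $\beta=\exp(O(R^5/\delta^2))$. For bounded $D$ the sparsity is linear in $m$, which is the optimal order. The result is asymptotic, and it does not improve the known order of the RIP for unrestricted amplitudes.

The bases are polynomials in a unitary walk on an expander graph and in its inverse. Under this walk a sparse vector may first concentrate and then spread, but up to a small error it cannot concentrate again while it remains sparse. Two sparse vectors of moderate dynamic range therefore have bounded total correlation along a geometric sequence of times. A unitary combination of $M$ such powers of the walk then has correlation $O(M^{-1/2})$.

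Several ingredients are borrowed. The walk is a coined quantum walk [9]. Placing a local uncertainty principle at the vertices of an expander follows [7]. The splitting into incoming and outgoing waves is modelled on Lax–Phillips scattering [10], and the powers are combined through anticommuting matrices, a classical device also used in [11].

## II. PRELIMINARIES AND RELEVANT RESULTS

We write $\|\cdot\|$ for the spectral norm and $e_p(t)=\exp(2\pi\mathrm i t/p)$. For a matrix or block matrix $\mathbf M$, the submatrix with (block) rows $\mathcal I$ and (block) columns $\mathcal J$ is $\mathbf M_{\mathcal I,\mathcal J}$. If a vector $\mathbf z$ consists of blocks $\mathbf z(e)$, we put
$$\|\mathbf z\|_{(r)}=\Big(\sum_e\|\mathbf z(e)\|_2^r\Big)^{1/r}.$$
Hölder's inequality holds for these norms, with $1/r+1/r'=1$. The following absolute constants are fixed throughout:
$$\kappa=10^{-4},\qquad r=2+\kappa,\qquad \eta=\kappa^2/3,\qquad \gamma=\eta/10,\qquad G=4/\gamma\in\mathbb N .$$
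The letter $p$ denotes a prime exceeding a sufficiently large absolute constant $p_0$, and
$$K=\lfloor p^{1/2+\kappa}\rfloor,\qquad \tau=p^{-\kappa}.$$

*Flat restricted orthogonality:* We use the formulation in [12] of the flat RIP of [3].

**Definition 3:** A matrix with columns $\varphi_1,\dots,\varphi_N$ has $(s,\hat\theta)$-*flat restricted orthogonality* if
$$\Big|\Big\langle\sum_{i\in\mathcal I}\varphi_i,\sum_{j\in\mathcal J}\varphi_j\Big\rangle\Big|\le\hat\theta\sqrt{|\mathcal I||\mathcal J|}$$
whenever $\mathcal I$ and $\mathcal J$ are disjoint and have at most $s$ elements each.

*Exponential sums:* We need a trilinear estimate of Bourgain and Garaev [13].

**Theorem 1:** Uniformly in $\mathcal X,\mathcal Y,\mathcal Z\subset\mathbb F_p^*$,
$$\Big|\sum_{x\in\mathcal X}\sum_{y\in\mathcal Y}\sum_{z\in\mathcal Z}e_p(xyz)\Big|\le(|\mathcal X||\mathcal Y||\mathcal Z|)^{13/16}\,p^{5/18+o(1)} .$$

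For $t\in\mathbb F_p^*$ let $\mathbf F_t=(p^{-1/2}e_p(tgh))_{g,h\in\mathbb F_p}$. This matrix is unitary.

**Lemma 2:** Let $\mathcal I,\mathcal J\subset\mathbb F_p$ have at most $K$ elements each. Then $\|(\mathbf F_t)_{\mathcal I,\mathcal J}\|>p^{-4\kappa}$ for at most $p^{1/2-6\kappa}$ values of $t$.

*Proof:* Otherwise there is a set $\mathcal T$ of $T=\lceil p^{1/2-6\kappa}\rceil$ such values. Summing the fourth powers of the singular values gives
$$Tp^{-16\kappa}\le p^{-2}\sum_{g'\in\mathcal I,\,h'\in\mathcal J}\ \ \sum_{t\in\mathcal T,\,g\in\mathcal I,\,h\in\mathcal J}e_p\big(t(g-g')(h-h')\big).$$
In the inner sum, the terms with $g=g'$ or $h=h'$ contribute at most $2TK\le p$. Since $TK^2\le p^{3/2}$, Theorem 1 bounds the sum of the other terms by $p^{3/2-1/288+o(1)}$. Hence
$$p^{1/2-22\kappa}\le p^{1/2+2\kappa-1/288+o(1)}.$$
This is false for large $p$, because $24\kappa<1/288$. ■

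*Expander graphs:* We use the graphs of Lubotzky, Phillips and Sarnak [14] in their version on the projective line.

**Theorem 3:** Let $p'$ and $q>(p')^8$ be primes congruent to $1$ modulo $4$. There are $p'+1$ explicit permutations of $\mathbb P^1(\mathbb F_q)$ whose permutation matrices have a sum of norm at most $2\sqrt{p'}$ on the functions of mean zero.

Permutations $\sigma_g$, $g\in\mathbb F_p$, of a set $X$ define a directed graph. Its *arcs* are the pairs $(v,g)$, with tail $v$ and head $\sigma_g(v)$.

**Lemma 4:** Let $q>p^8$ be a prime congruent to $1$ modulo $4$, and put $X=\mathbb P^1(\mathbb F_q)$ and $n=q+1$. There are explicit permutations $\sigma_g$, $g\in\mathbb F_p$, of $X$ with the following property. For each $\Sigma\subset X$ with $|\Sigma|\le n/p$, there is a total order $\preceq$ on $X$ such that every $v\in\Sigma$ is joined to the vertices $u\succeq v$ by at most $K$ arcs, counting both directions.

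*Proof:* As in [15], we superimpose several graphs from Theorem 3. Suppose that $d\ge15$ permutations are still missing. By Bertrand's postulate for the progression $1\bmod4$, there is a prime $p'\equiv1\pmod 4$ with $(d-1)/2<p'\le d-1$. We add its $p'+1$ permutations, which at least halves $d$. The last at most $14$ permutations are taken to be the identity. On functions of mean zero, the sum of all $p$ permutation matrices has norm at most
$$2\sqrt p\sum_{i\ge0}2^{-i/2}+14\le8\sqrt p .$$
Consequently a nonempty set $S\subset\Sigma$ spans at most $p|S|^2/n+8\sqrt p\,|S|\le9\sqrt p\,|S|$ arcs. Some vertex of $S$ meets at most $18\sqrt p\le K$ of them.

Remove such vertices from $\Sigma$ one at a time, and order them increasingly by the time of removal. Place all of $X\setminus\Sigma$ below $\Sigma$. ■

## III. CONSTRUCTION OF THE SENSING MATRIX

Let an integer $R\ge2$ and numbers $\delta\in(0,1)$ and $D\ge2$ be given. Put
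$$M=\lceil36R^4/\delta^2\rceil,\qquad \ell_*=G^{R(M+1)},$$
and let $p$ be the least prime exceeding $\max\{D,p_0,(10\ell_*)^{1/\kappa}\}$. Then $\log p=O(\log\ell_*\cdot\log D)$. For a suitable absolute constant $c_0$ we therefore have
$$10\,\ell_*\tau\le1,\qquad p^{3\ell_*}\le D^\beta,\qquad\text{where }\beta=\exp(c_0R^5/\delta^2).\tag{1}$$
With $L=\lceil p^{4\kappa}\rceil$, a *block* is an element of
$$\mathcal K=\mathbb C^p\otimes\mathbb C^p\otimes\mathbb C^L\otimes\mathbb C^{2^M}.$$
The dimension $d_0$ of $\mathcal K$ is at most $p^3$.

*The local matrix:* For $1\le i\le L$ and $t\in\mathbb F_p$, let $\mathbf Q_{i,t}$ be the orthogonal projection onto the chirp $(p^{-1/2}e_p(ix^2+tx))_{x\in\mathbb F_p}$. For each $i$ these chirps form an orthonormal basis. By the evaluation of quadratic Gauss sums, chirps with different $i$ have an inner product of modulus $p^{-1/2}$.

Write $t^\circ=t$ for $t\neq0$ and $0^\circ=1$. Let $\mathbf H=(h_{ij})$ be the unitary DFT matrix of size $L$, and let $\mathbf e_{ij}$ be the $L\times L$ matrix units. On $\mathbb C^p\otimes\mathcal K$ define
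$$\mathbf V=\sum_{i,j=1}^L\ \sum_{t,u\in\mathbb F_p}h_{ij}\,\mathbf F_{t^\circ u^\circ}\otimes\mathbf Q_{i,t}\otimes\mathbf Q_{j,u}\otimes\mathbf e_{ij}\otimes\mathbf I .\tag{2}$$
We regard $\mathbf V$ as a $p\times p$ block matrix with entries $\mathbf V_{gh}$ acting on $\mathcal K$.

**Proposition 1:** The matrix $\mathbf V$ is unitary, and $\|\mathbf V_{\mathcal I,\mathcal J}\|\le\tau$ whenever $|\mathcal I|,|\mathcal J|\le K$.

*Proof:* The last tensor factor plays no role, so we omit it. We have $\mathbf F_{tu}=\mathbf X_t\mathbf F_u$, where $(\mathbf X_t\mathbf z)(g)=\mathbf z(tg)$. Thus $\mathbf V$ is the product of the three unitary matrices
$$\sum_{i,t}\mathbf X_{t^\circ}\otimes\mathbf Q_{i,t}\otimes\mathbf I\otimes\mathbf e_{ii},\qquad\mathbf I\otimes\mathbf I\otimes\mathbf I\otimes\mathbf H,\qquad\sum_{j,u}\mathbf F_{u^\circ}\otimes\mathbf I\otimes\mathbf Q_{j,u}\otimes\mathbf e_{jj}.$$

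Call $(t,u)$ *bad* if $\|(\mathbf F_{t^\circ u^\circ})_{\mathcal I,\mathcal J}\|>p^{-4\kappa}$, and define the orthogonal projections
$$\Pi_{ij}=\sum_{(t,u)\text{ bad}}\mathbf I\otimes\mathbf Q_{i,t}\otimes\mathbf Q_{j,u}.$$
By Lemma 2, for fixed $u$ at most $2p^{1/2-6\kappa}$ values of $t$ are bad. Gershgorin's theorem, applied to the Gram matrix of the corresponding chirps, gives
$$\Big\|\sum_{i=1}^L\ \sum_{t:\,(t,u)\text{ bad}}\mathbf Q_{i,t}\Big\|\le1+2Lp^{-6\kappa}\le2 .$$
Hence $\|\sum_i\Pi_{ij}\|\le2$ for each $j$. By symmetry, $\|\sum_j\Pi_{ij}\|\le2$ for each $i$.

Let $\mathbf x$ and $\mathbf y$ be unit vectors supported on the blocks in $\mathcal I$ and $\mathcal J$. Denote their components along $\mathbb C^L$ by $\mathbf x_i$ and $\mathbf y_j$. Separating the bad pairs in (2) and applying the Cauchy–Schwarz inequality, we obtain
$$|\langle\mathbf x,\mathbf V\mathbf y\rangle|\le\frac1{\sqrt L}\sum_{i,j}\Big(p^{-4\kappa}\|\mathbf x_i\|_2\|\mathbf y_j\|_2+\|\Pi_{ij}\mathbf x_i\|_2\|\Pi_{ij}\mathbf y_j\|_2\Big)\le\sqrt L\,p^{-4\kappa}+\frac2{\sqrt L}.$$
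This is at most $4p^{-2\kappa}\le\tau$. ■

It follows that $\mathbf V$ spreads every vector that occupies few blocks.

**Lemma 5:** If $\mathbf z$ occupies at most $K$ blocks, then $\|\mathbf V\mathbf z\|_{(r)}\le p^{-\eta}\|\mathbf z\|_{(r)}$. For arbitrary $\mathbf z$ we have $\|\mathbf V\mathbf z\|_{(r)}\le p\|\mathbf z\|_{(r)}$. Both statements also hold for $\mathbf V^*$.

*Proof:* For the first statement let $\|\mathbf z\|_2=1$, so that $\|\mathbf z\|_{(r)}^r\ge K^{-\kappa/2}$. By Proposition 1, the $K$ largest blocks of $\mathbf V\mathbf z$ together have $\ell_2$-norm at most $\tau$. Every other block then has norm at most $\tau/\sqrt K$. Therefore
$$\frac{\|\mathbf V\mathbf z\|_{(r)}^r}{\|\mathbf z\|_{(r)}^r}\le K^{\kappa/2}\big(\tau^r+\tau^\kappa K^{-\kappa/2}\big)\le2p^{-\kappa^2}\le p^{-r\eta}.$$
The second statement follows from $\|\mathbf V\mathbf z\|_{(r)}\le\|\mathbf z\|_2\le\sqrt p\,\|\mathbf z\|_{(r)}$. The same proof applies to $\mathbf V^*$. ■

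*The walk:* Given $m_0\ge D^\beta$, let $q$ be the least prime congruent to $1$ modulo $4$ that exceeds $m_0/(pd_0)$. By (1) we have $q>p^8$, so Lemma 4 provides a graph on $n=q+1$ vertices. We attach one block to each arc. The resulting space is $\mathbb C^m$ with
$$m=npd_0,\qquad m_0\le m\le3m_0 .$$
Define
$$(\mathbf W\mathbf z)(v,g)=\sum_{h\in\mathbb F_p}\mathbf V_{gh}\,\mathbf z(\sigma_h^{-1}(v),h).$$
At each vertex, $\mathbf W$ applies $\mathbf V$ to the $p$ arriving blocks and places the result on the $p$ departing arcs. Hence $\mathbf W$ is unitary, and $\mathbf W^{\pm1}$ multiplies the number of occupied arcs by at most $p$. By Lemma 5 and duality, $\mathbf W^{\pm1}$ has operator norm at most $p$ for both $\|\cdot\|_{(r)}$ and $\|\cdot\|_{(r')}$.

*The bases:* Let the Jordan–Wigner matrices
$$\mathbf a_j=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes(j-1)}\otimes\begin{bmatrix}0&1\\0&0\end{bmatrix}\otimes\mathbf I_2^{\otimes(M-j)},\qquad1\le j\le M,$$
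act on the factor $\mathbb C^{2^M}$ of every block. They commute with $\mathbf W^{\pm1}$ and satisfy
$$\mathbf a_i\mathbf a_j+\mathbf a_j\mathbf a_i=0,\qquad\mathbf a_i\mathbf a_j^*+\mathbf a_j^*\mathbf a_i=\begin{cases}\mathbf I,&i=j,\\0,&i\ne j.\end{cases}$$
Put $\Phi_1=\mathbf I_m$. For $2\le k\le R$ put $w_k=G^{(k-2)(M+1)}$ and
$$\Phi_k=\frac1{\sqrt M}\sum_{j=1}^M\Big(\mathbf W^{w_kG^j}\mathbf a_j+\mathbf W^{-w_kG^j}\mathbf a_j^*\Big).\tag{3}$$
The $M$ summands are self-adjoint, square to $\mathbf I$, and anticommute. Hence $\Phi_k$ is self-adjoint and unitary. Our sensing matrix is
$$\Phi=[\,\Phi_1\mid\Phi_2\mid\dots\mid\Phi_R\,]\in\mathbb C^{m\times Rm}.$$
Its entries can be computed deterministically in time polynomial in $m$ and in the required number of digits. Every row and column has at most $p^{3\ell_*}\le D^\beta$ nonzero entries.

## IV. AN RIP RESULT FOR BOUNDED DYNAMIC RANGE

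We state the main result for all sparse vectors, using the quantity
$$[\mathbf x]_D=\max\Big\{\|\mathbf x\|_2,\ \sqrt{\|\mathbf x\|_1\|\mathbf x\|_\infty/D}\Big\}.$$
It equals $\|\mathbf x\|_2$ exactly when $\operatorname{dr}(\mathbf x)\le D$ or $\mathbf x=0$.

**Theorem 6:** *Let $R\ge2$, $\delta\in(0,1)$, $D\ge2$, $\beta=\exp(c_0R^5/\delta^2)$ and $m_0\ge D^\beta$. Let $\Phi\in\mathbb C^{m\times Rm}$ be the union of orthonormal bases from Section III, and let $s\le m/D^\beta$. Then all $s$-sparse vectors $\mathbf x,\mathbf y$ satisfy*
$$\big|\langle\Phi\mathbf x,\Phi\mathbf y\rangle-\langle\mathbf x,\mathbf y\rangle\big|\le\delta\,[\mathbf x]_D\,[\mathbf y]_D .\tag{4}$$
*In particular, $\Phi$ has the RIP with constant $\delta$ on the $s$-sparse vectors of dynamic range at most $D$.*

The proof rests on a correlation estimate for the walk. For a positive integer $w$, call $\mathbf z\in\mathbb C^m$ *$w$-admissible* if it occupies at most $np^{-\ell_*-1}$ arcs and
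$$\|\mathbf z\|_2\le1,\qquad\|\mathbf z\|_{(r)}\|\mathbf z\|_{(r')}\le p^w .$$

**Lemma 7:** Let $\ell_j=wG^j$ for $1\le j\le M$, and suppose that $\ell_M\le\ell_*$. Let $\Gamma_1,\dots,\Gamma_M$ be matrices of norm at most $1$ acting on the factor $\mathbb C^{2^M}$. If $\mathbf x$ and $\mathbf y$ are $w$-admissible, then
$$\sum_{j=1}^M\big|\langle\mathbf x,\mathbf W^{\ell_j}\Gamma_j\mathbf y\rangle\big|\le3 .$$

*Proof:* We may assume that $\mathbf x$ and $\mathbf y$ are nonzero.

*Step 1: Incoming and outgoing arcs.* Let $\Sigma$ be the set of vertices reachable in fewer than $\ell_*$ steps from the head of an arc occupied by $\mathbf y$. Then $|\Sigma|\le n/p$, so Lemma 4 provides an order $\preceq$. Call an arc *incoming* if its head is $\succeq$ its tail, and *outgoing* otherwise. Let $\mathbf P_+$ and $\mathbf P_-$ be the coordinate projections onto the incoming and the outgoing arcs.

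Let $\widetilde{\mathbf W}$ be $\mathbf W$ preceded by the projection onto the arcs with head in $\Sigma$. By the choice of $\Sigma$,
$$\mathbf W^\ell\Gamma_j\mathbf y=\widetilde{\mathbf W}^\ell\Gamma_j\mathbf y\qquad\text{for }\ell\le\ell_* .$$
Split $\widetilde{\mathbf W}$ into
$$\mathbf A=\mathbf P_+\widetilde{\mathbf W}\mathbf P_+,\quad\mathbf B=\mathbf P_-\widetilde{\mathbf W}\mathbf P_-,\quad\mathbf C=\mathbf P_-\widetilde{\mathbf W}\mathbf P_+,\quad\mathbf E=\mathbf P_+\widetilde{\mathbf W}\mathbf P_- .$$
These four operators commute with every $\Gamma_j$. They and their adjoints have norm at most $p$ for $\|\cdot\|_{(r)}$.

At a vertex $v\in\Sigma$, at most $K$ outgoing arcs arrive and at most $K$ incoming arcs depart. Applying Proposition 1 and Lemma 5 vertex by vertex, we get
$$\|\mathbf E\|\le\tau,\qquad\|\mathbf B\mathbf z\|_{(r)}\le p^{-\eta}\|\mathbf z\|_{(r)},\qquad\|\mathbf A^*\mathbf z\|_{(r)}\le p^{-\eta}\|\mathbf z\|_{(r)}.\tag{5}$$
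Since $\mathbf A\mathbf B=\mathbf B\mathbf A=\mathbf A\mathbf C=\mathbf C\mathbf B=\mathbf C^2=0$, we have
$$(\widetilde{\mathbf W}-\mathbf E)^\ell=\mathbf A^\ell+\mathbf B^\ell+\sum_{a+b=\ell-1}\mathbf B^a\mathbf C\mathbf A^b,\tag{6}$$
where $a,b\ge0$. For $\ell\le\ell_*$, telescoping and (1) give
$$\|\widetilde{\mathbf W}^\ell-(\widetilde{\mathbf W}-\mathbf E)^\ell\|\le\ell\tau(1+\tau)^\ell\le3\ell\tau .\tag{7}$$

*Step 2: The energy turns around at most once.* Put
$$\xi_a=\|\mathbf C^*(\mathbf B^*)^a\mathbf x\|_2,\qquad\zeta_b=\|\mathbf C\mathbf A^b\mathbf y\|_2 .$$
Because $\widetilde{\mathbf W}$ is a contraction, every $\mathbf z$ satisfies
$$\|\mathbf C\mathbf z\|_2^2\le\|\mathbf z\|_2^2-\|\mathbf A\mathbf z\|_2^2,\qquad\|\mathbf C^*\mathbf z\|_2^2\le\|\mathbf z\|_2^2-\|\mathbf B^*\mathbf z\|_2^2 .$$
These inequalities telescope to
$$\sum_{a\ge0}\xi_a^2\le1,\qquad\sum_{b\ge0}\zeta_b^2\le1.\tag{8}$$

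Next we show that $\mathbf C$ is almost a partial isometry. The products $\widetilde{\mathbf W}^*\widetilde{\mathbf W}$ and $\widetilde{\mathbf W}\widetilde{\mathbf W}^*$ are the projections onto the arcs with head in $\Sigma$ and with tail in $\Sigma$, respectively. Both commute with $\mathbf P_\pm$. Hence
$$\mathbf C(\mathbf A^*\mathbf A+\mathbf C^*\mathbf C)=\mathbf C,\qquad\mathbf C\mathbf A^*+\mathbf B\mathbf E^*=0 .$$
It follows that $\mathbf C-\mathbf C\mathbf C^*\mathbf C=-\mathbf B\mathbf E^*\mathbf A$, which has norm at most $\tau$. Replacing $\mathbf C$ by $\mathbf C\mathbf C^*\mathbf C$ therefore yields
$$|\langle\mathbf x,\mathbf B^a\mathbf C\mathbf A^b\Gamma_j\mathbf y\rangle|\le\xi_a\zeta_b+\tau.\tag{9}$$

*Step 3: Comparison of scales.* Let
$$\mu=\|\mathbf x\|_{(r')}\|\mathbf y\|_{(r)},\qquad\nu=\|\mathbf x\|_{(r)}\|\mathbf y\|_{(r')},\qquad\max\{\mu,\nu\}=p^\Delta .$$
Admissibility gives $\min\{\mu,\nu\}\le p^{2w-\Delta}$. Fix $j$, and write $\ell=\ell_j$ and $S_j=|\langle\mathbf x,\mathbf W^\ell\Gamma_j\mathbf y\rangle|$. There are three cases.

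(i) If $\Delta\ge4\ell$, Hölder's inequality gives
$$S_j\le p^\ell\min\{\mu,\nu\}\le p^{2w-3\ell}\le\tau .$$

(ii) If $\gamma\ell<\Delta<4\ell$, we use the bound $S_j\le1$. Since $G=4/\gamma$, the intervals $(\gamma\ell_j,4\ell_j)$ are disjoint. So this case occurs for at most one $j$.

(iii) If $\Delta\le\gamma\ell$, we use (6). Consider first a term with $b\le\gamma\ell$. Then $a\ge\ell/2$ and $b+1\le2\gamma\ell$. By (5) and $\eta=10\gamma$,
$$|\langle\mathbf x,\mathbf B^a\mathbf C\mathbf A^b\Gamma_j\mathbf y\rangle|\le\mu\,p^{\,b+1-\eta a}\le p^{3\gamma\ell-5\gamma\ell}\le\tau .$$
The same bound holds for the term $\mathbf B^\ell$. Passing to adjoints and using $\nu$, we obtain it also for $\mathbf A^\ell$ and for the terms with $a\le\gamma\ell$. To the remaining terms we apply (9). Together with (7) and the Cauchy–Schwarz inequality, this gives
$$S_j\le\Big(\sum_{\gamma\ell_j<a<\ell_j}\xi_a^2\Big)^{1/2}\Big(\sum_{\gamma\ell_j<b<\ell_j}\zeta_b^2\Big)^{1/2}+5\ell_j\tau .\tag{10}$$

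The ranges of summation in (10) are disjoint for different $j$. By (8), the products in (10) thus add up to at most $1$. Combining the three cases and using (1),
$$\sum_jS_j\le1+1+5\tau\sum_j\ell_j\le2+10\,\ell_*\tau\le3 .\qquad■$$

*Proof (Theorem 6):* Let $\mathbf z$ and $\mathbf z'$ be $w_k$-admissible, where $k\ge2$. Apply Lemma 7 to the positive powers in (3), and apply it with the two vectors exchanged to the negative powers. This gives
$$|\langle\mathbf z,\Phi_k\mathbf z'\rangle|\le6/\sqrt M .\tag{11}$$

By homogeneity we may assume $[\mathbf x]_D=[\mathbf y]_D=1$. Write $\mathbf x=(\mathbf x_1,\dots,\mathbf x_R)$ and $\mathbf y=(\mathbf y_1,\dots,\mathbf y_R)$ according to the $R$ bases, and let $\mathbf z$ be any one of these components. Then $\|\mathbf z\|_2\le1$ and $\|\mathbf z\|_{(1)}\|\mathbf z\|_{(\infty)}\le D\sqrt{d_0}\le p^{5/2}$. Hölder's inequality yields
$$\|\mathbf z\|_{(r)}\|\mathbf z\|_{(r')}\le\|\mathbf z\|_2^{4/r}\big(\|\mathbf z\|_{(1)}\|\mathbf z\|_{(\infty)}\big)^{1-2/r}\le p .$$
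By (1), $\mathbf z$ occupies at most $s\le np^{4-3\ell_*}$ arcs. Hence $\mathbf z$ is $w$-admissible for every $w\ge1$.

We claim that $\Phi_l\mathbf z$ is $w_k$-admissible whenever $l<k\le R$. This is clear for $l=1$. For $l\ge2$ let $\ell=w_lG^M<\ell_*$ be the largest exponent occurring in $\Phi_l$. Since $2M\le p$, the matrix $\Phi_l$ increases the number of occupied arcs, and each of the norms $\|\c\cdot\|_{(r)}$ and $\|\cdot\|_{(r')}$, by a factor of at most $p^{\ell+1}$. So $\Phi_l\mathbf z$ occupies at most $np^{4-2\ell_*}\le np^{-\ell_*-1}$ arcs, and the product of its two norms is at most $p^{2\ell+3}$. Since $2\ell+3\le G\ell\le w_k$, the claim follows.

The matrices $\Phi_k$ are self-adjoint. The claim and (11) therefore give $|\langle\Phi_k\mathbf x_k,\Phi_l\mathbf y_l\rangle|\le6/\sqrt M$ for all $k\ne l$. As each $\Phi_k$ is unitary,
$$\big|\langle\Phi\mathbf x,\Phi\mathbf y\rangle-\langle\mathbf x,\mathbf y\rangle\big|=\Big|\sum_{k\ne l}\langle\Phi_k\mathbf x_k,\Phi_l\mathbf y_l\rangle\Big|\le\frac{6R^2}{\sqrt M}\le\delta .\qquad■$$

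*Remark:* Split an arbitrary $s$-sparse $\mathbf x$ into parts $\mathbf x^{(i)}$ containing the entries with modulus in $(D^{i-1},D^i]$. Applying (4) to each pair of parts gives
$$\big|\|\Phi\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\delta\Big(\sum_i\|\mathbf x^{(i)}\|_2\Big)^2 .$$
Thus signals that occupy $J$ amplitude levels have isometry constant at most $J\delta$, however far apart the levels are.

We can now determine the sparsity range of flat restricted orthogonality.

**Corollary 8:** (a) Given $m_0$ and $s$ with $m_0/s$ sufficiently large, one can construct in polynomial time a union of $t$ orthonormal bases of $\mathbb C^m$, with $m_0\le m\le3m_0$, that has $(s,1/t)$-flat restricted orthogonality. Here $t\to\infty$ as $m_0/s\to\infty$.

(b) If a union of at least two orthonormal bases of $\mathbb C^m$ has $(s,\hat\theta)$-flat restricted orthogonality with $s\le m$, then $\hat\theta\ge s/(56m)$.

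*Proof:* (a) Let $t$ be the largest integer with $t^{\exp(c_0t^7)}\le m_0/s$. Apply Theorem 6 with $R=D=1/\delta=t$ to indicator vectors, which have dynamic range $1$.

(b) Let $\mathbf U$ be the transition matrix between two of the bases. For a random sign vector $\mathbf y$, each entry of $\mathbf U\mathbf y$ has second moment $1$ and fourth moment at most $3$. Hence some sign vector satisfies $\|\mathbf U\mathbf y\|_1\ge m/\sqrt3$. We split $\mathbf y$ according to its signs, and the entries of the image according to the signs of their real and imaginary parts. This produces sets with
$$|\langle\mathbf 1_{\mathcal I},\mathbf U\mathbf 1_{\mathcal J}\rangle|\ge\frac m{8\sqrt3}\ge\frac m{14}.$$
Cut each set into at most $2m/s$ pieces of size at most $s$. Then $m/14\le(2m/s)^2\,\hat\theta s$. ■

*Remark:* The Legendre matrix $[\mathbf D_\phi\mathbf F\mid\mathbf F]$ of [5] does not reach linear sparsity, even at dynamic range $1$. By Weil's bound, its diagonal matrix $\mathbf D_\phi$ contains a run of at least $c\log m$ consecutive entries $+1$. Let $\mathbf y$ be the indicator of an interval of length $s$, modulated so that $\mathbf F\mathbf y$ is centred on this run. The run then carries all but a fraction $O(m/(s\log m))$ of the energy of $\mathbf F\mathbf y$. Hence $(\mathbf y,-\mathbf y)$ is almost annihilated once $s\log m/m\to\infty$.

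## V. APPLICATION: SEPARATING DIGITAL USERS

We return to the time-division scenario of [5]. A user precodes a sparse message with a unitary matrix, and sparse interference from the preceding time slot is added to it. Take $R=2$ and $\delta=1/4$, and use $\Phi_2$ as the precoder. The received vector is
$$\mathbf y=[\,\mathbf I_m\mid\Phi_2\,]\,\mathbf x+\mathbf e ,$$
where $\mathbf x$ stacks the interference and the message, and $\mathbf e$ is noise.

Let $\mathcal A\subset\mathbb C$ be a compact alphabet containing $0$. Let $\mathcal M$ be the set of $k$-sparse vectors in $\mathcal A^{2m}$, where $2k\le m/D^\beta$. We use the model-based thresholding iteration of [16]. Starting from $\mathbf x^0=0$, let $\mathbf x^{t+1}$ be a point of $\mathcal M$ nearest to
$$\mathbf x^t+\Phi^*(\mathbf y-\Phi\mathbf x^t).$$
Such a point is found by rounding each entry to $\mathcal A$ and keeping the $k$ entries that reduce the squared distance most.

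**Corollary 9:** Every $\mathbf x\in\mathcal M$ satisfies
$$\|\mathbf x^t-\mathbf x\|_2\le2^{-t}\|\mathbf x\|_2+5\|\mathbf e\|_2+\varepsilon_0$$
in each of the following cases.

(a) $\mathcal A$ is finite, its diameter is at most $D$ times its minimum distance, and $\varepsilon_0=0$.

(b) $\mathcal A$ is the closed unit disc, and $\varepsilon_0=2\sqrt{k/D}$.

*Proof:* Put $\mathbf h^t=\mathbf x^t-\mathbf x$ and $\alpha_t=\max\{\|\mathbf h^t\|_2,\varepsilon_0\}$. In both cases $\mathbf h^t$ is $2k$-sparse and $[\mathbf h^t]_D\le\alpha_t$. By (4), $\|\Phi\mathbf h^t\|_2\le\frac{\sqrt5}2\alpha_t$. The choice of $\mathbf x^{t+1}$ and (4) now give
$$\|\mathbf h^{t+1}\|_2^2\le2\big|\langle\mathbf h^{t+1},(\mathbf I-\Phi^*\Phi)\mathbf h^t+\Phi^*\mathbf e\rangle\big|\le\alpha_{t+1}\big(\tfrac12\alpha_t+\sqrt5\,\|\mathbf e\|_2\big).$$
Hence $\alpha_{t+1}\le\max\{\varepsilon_0,\ \tfrac12\alpha_t+\sqrt5\|\mathbf e\|_2\}$, and the assertion follows by induction. ■

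For a fixed finite alphabet, a constant fraction of the positions may be active in both signals. Recovery is exact after $O(\log m)$ iterations if $\|\mathbf e\|_2$ is less than a tenth of the minimum distance. Each iteration takes $O(m)$ arithmetic operations.

## VI. CONCLUSION & OUTLOOK

At a fixed aspect ratio, explicit matrices attain the optimal order of sparsity on signals of bounded dynamic range. For explicit unions of bases, flat restricted orthogonality with a vanishing constant is achievable exactly when $s=o(m)$.

What happens without the assumption on the amplitudes? The passage from flat restricted orthogonality to the full RIP costs a factor of order $\log s$ [3], [12]. For two bases our flat constant is $O((\log\log(m/s))^{-1/2})$, which decays too slowly to absorb this factor. The failure is real: if $\mathbf u$ is the first column of $\Phi_2$, then $\mathbf u$ and the first unit vector combine to a kernel vector of $\Phi$ with at most $D^\beta+1$ nonzero entries. For our matrices, the obstruction lies only in signals whose energy is spread over many amplitude levels. This suggests a quantitative question.

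**Problem 1:** For fixed $R$ and $\delta$, determine how small $\beta$ can be made if explicit $m\times Rm$ matrices are to have the RIP on all vectors of dynamic range at most $D$ and sparsity at most $c\,m/D^\beta$, for every $D\geq 2$ and some constant $c>0$.

Every $s$-sparse vector has dynamic range at most $\sqrt s$, so such matrices would have the unrestricted RIP of order proportional to $m^{2/(2+\beta)}$. The value $\beta=1$ would recover the exponent $2/3$ of [4], and arbitrarily small $\beta$ would give the order $m^{1-\varepsilon}$. Theorem 6 shows that a finite $\beta$ is possible.
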